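\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\Agt}{\mathbb{A}\mathrm{gt}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CSR}{\ensuremath{\mathsf{ConStR}}}
\newcommand{\MC}{\ensuremath{\mathsf{MConStR}}}
\newcommand{\ATLs}{\ensuremath{\mathsf{ATL}^*}}
\newcommand{\Pro}{\mathsf{Pro}}
\newcommand{\Rea}{\mathsf{Re}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\Code}{\mathsf{Code}}
\newcommand{\Step}{\mathsf{Step}}

\begin{document}

\title{A Logic for Mutually Conditional Strategic Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goranko and Ju distinguished proactive from reactive conditional ability. They named as their main long-term objective a logic in which agents condition on each other's choices recursively. We introduce such a logic, \MC, with temporal goals and with least and greatest fixpoints over sets of strategies. Strategies have perfect recall of past actions.

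On finite game models we prove that if every recursion passes through a proactive condition, then all sets of strategies defined are effectively regular, even when the recursion is transfinite. We then classify the fragments obtained by specifying which coalitions may react to which inside a recursion. Model checking is decidable exactly when there is no cycle of reactions between non-empty coalitions in which each reaction leaves out some agent.

For at least two agents, a fragment containing \ATLs, the long-term Goranko--Ju operators and nested proactive recursion has 2EXPTIME-complete model checking, polynomial in the model for a fixed formula. Validity in the full logic, with at least two agents and over possibly infinite models, is not recursively axiomatisable.
\end{abstract}

\section{Introduction}

Alice and Bob share a table in a caf\'e. Every minute, each decides whether to leave. Alice does not want to be left behind, while Bob wants to have the table to himself. Knowing nothing about Bob, Alice is safe only if she leaves at once. If Bob expects this, he will stay for at least a minute. If Alice expects that, she can afford to stay for a minute too, and then Bob must stay for two. Where does this reasoning end, and can its conclusion be computed?

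In general, each agent selects the strategies that secure her goal against the strategies selected by the others, who do the same. We study when the outcome of such a circular selection is computable.

\paragraph{Related work and motivation.}
The logic \CSR\ of Goranko and Ju \cite{GJ} expresses one level of conditional reasoning about one move. Its authors ask for a temporal extension, and they single out recursive, mutually conditional reasoning as the most important aim of their project, without fixing a semantics for it. Li and Ju \cite{LJ} axiomatise two fragments of \CSR. Enqvist and Goranko \cite{EG} study a temporal logic and a $\mu$-calculus containing its cooperative operator. As in \cite{AHK}, their fixpoint variables range over sets of \emph{states}. Strategy Logic \cite{MMPV} and ATL with plausibility \cite{BJD} can nest assumptions about strategies to any fixed depth, but they have no recursion over sets of strategies.

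Fixpoint languages for rationality in strategic games are studied proof-theoretically in \cite{ZA}. The closest algorithmic work that we know concerns one particular recursion, iterated admissibility in games on graphs \cite{Ber,BRS}. The idea of replacing a set of strategies by its set of outcomes appears there, and earlier in the `realizable part' of Abadi and Lamport \cite{AL}. This idea alone does not handle arbitrary recursion. The iteration need not stop after finitely many steps, and the usual definition of a fixpoint quantifies over all sets of plays, which makes monadic logic undecidable \cite{She,GS}.

\paragraph{Our contributions.}
We define \MC\ by turning the proactive and reactive conditions of \cite{GJ} into operations on sets of strategies and adding monotone recursion. Strategies observe all past actions, and model checking always refers to finite models. We prove the following.
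\begin{enumerate}
\item If every recursion in a term passes through the proactive operator, then the term defines an effectively regular set of strategies (Theorem~\ref{thm:reg}). The reason is that monadic second-order logic on trees is closed under monotone induction on sets of infinite branches (Theorem~\ref{thm:ind}).
\item For every specification of which coalitions may react to which inside a recursion, we determine whether model checking is decidable (Theorem~\ref{thm:dich}). For the whole logic it is decidable precisely when there are at most two agents.
\item Nested recursion through proactive conditions and conjunctions, together with the long-term operators of \CSR, has the same model checking complexity as \ATLs\ when there are at least two agents (Theorem~\ref{thm:comp}).
\item With at least two agents, validity over arbitrary models is $\Pi^1_1$-hard, even for next-time goals (Theorem~\ref{thm:val}).
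\end{enumerate}

\paragraph{Structure of the paper.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:inf} discusses the problem informally. Section~\ref{sec:logic} defines the logic. Sections~\ref{sec:reg}--\ref{sec:val} prove the four results in order, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

\paragraph{Game models and strategies.}
The finite set $\Agt$ of agents is fixed throughout, and its subsets are \textbf{coalitions}. A \textbf{game model} $\M$ has a set of states labelled by atomic propositions. At each state, every agent has a non-empty set of actions, and every action profile determines a successor state. The model is \textbf{finite} if it has finitely many states and actions. Its size $|\M|$ includes the table of successors.

Fix an initial state. A \textbf{history} is a finite sequence of profiles that can be executed from it, and a \textbf{play} is an infinite one. The histories form a tree $H$. A \textbf{strategy} $\sigma$ for a coalition $A$ assigns to each history an available joint action of $A$. These are the play-based strategies of \cite{EG}. Let $\Out(\sigma)$ be the set of plays that follow $\sigma$. For a set $X$ of strategies and a set $W$ of plays, put
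\[
\Out(X)=\bigcup_{\sigma\in X}\Out(\sigma),\qquad
\Win_A(W)=\{\sigma\text{ for }A \mid \Out(\sigma)\subseteq W\}.
\]
Complements are written $X^c$ and $W^c$.

\paragraph{Fixpoints.}
Let $\eta$ stand for $\mu$ (least fixpoint) or $\nu$ (greatest fixpoint). Monotone maps between complete lattices satisfy the \textbf{rolling rule} and the \textbf{diagonal rule}:
\[
\eta x.F(G(x))=F\big(\eta y.G(F(y))\big),\qquad \eta x.F(x,x)=\eta x.\eta y.F(y,x).
\]
By \textbf{Beki\'c's rule}, the components of a simultaneous fixpoint can be written as nested single fixpoints. See \cite{AN} for all three rules.

\section{Mutually conditional reasoning: an informal discussion}\label{sec:inf}

Suppose that Alice expects Bob to use a strategy from a set $X$. She can classify her own strategies in two ways.

In the \emph{proactive} way, she asks whether her strategy secures a goal against all members of $X$ at once. The answer depends only on the plays in $\Out(X)$. It does not matter which of these plays come from the same strategy.

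In the \emph{reactive} way, she asks whether Bob, on learning her strategy, has a reply in $X$ that secures a goal. If they are the only agents, their two strategies produce one play, so again only $\Out(X)$ matters. If there is a third agent, the same reply must succeed on a whole tree of plays. We will see that such a tree can carry unbounded information from one level of reasoning to the next.

\section{The logic \MC}\label{sec:logic}

\subsection{Language and semantics}

The language has \textbf{formulae} $\phi$, \textbf{goals} $\psi$ and, for each coalition $A$, \textbf{terms} $T$ of sort $A$:
\begin{align*}
\phi &::= p\mid\neg\phi\mid\phi\wedge\phi\mid\exists T,\\
\psi &::= \phi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi,\\
T &::= x\mid\neg T\mid T\wedge T\mid\Pro_A(T_1,\dots,T_k;\psi)\mid\Rea_A(T';\psi)\mid\mu x.T\mid\nu x.T.
\end{align*}
Here $x$ is a variable of sort $A$. The terms $T_1,\dots,T_k$, where $k\ge0$, have arbitrary sorts, and the sort of $T'$ is disjoint from $A$. The term in $\exists T$ must be closed.

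A variable is \textbf{guarded} in a term if each of its free occurrences lies under $\Pro$ or $\Rea$. In $\eta x.T$ we require that $x$ is guarded in $T$. We also require that, above each free occurrence of $x$ in $T$, the total number of symbols $\neg$ and $\Pro$ is even.

At an initial state, a goal denotes a set of plays as in LTL, and we identify it with that set. Given values for its free variables, a term of sort $A$ denotes a set $\|T\|$ of strategies for $A$. The connectives are complement and intersection, and
\begin{align*}
\|\Pro_A(T_1,\dots,T_k;\psi)\| &=\Big\{\sigma \;\Big|\; \Out(\sigma)\cap\bigcap_j\Out(\|T_j\|)\subseteq\psi\Big\},\\
\|\Rea_A(T';\psi)\| &=\{\sigma\mid \Out(\sigma)\cap\Out(\tau)\subseteq\psi\text{ for some }\tau\in\|T'\|\}.
\end{align*}
Since $\Pro$ is antitone and $\Rea$ is monotone, the body of $\eta x.T$ is monotone in $x$, and the term denotes the respective fixpoint. Finally, $\exists T$ is true at a state $s$ if $\|T\|\neq\emptyset$ when $s$ is the initial state.

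\subsection{Definable operators and an example}\label{sec:def}

The \ATLs\ formula $\langle\!\langle A\rangle\!\rangle\psi$ is $\exists\,\Pro_A(;\psi)$. Write $\top_A$ for $\Pro_A(;\top)$. For a goal $\gamma$ let $G=\Pro_A(;\gamma)$, and let $C=B\setminus A$. Define
\begin{align*}
[A]_\alpha(\gamma;\langle B\rangle\psi)&:=\exists\,\Pro_C(G;\psi),\\
[A]_\beta(\gamma;\langle B\rangle\psi)&:=\neg\exists\,(G\wedge\neg\Rea_A(\top_C;\psi)),\\
\langle A\rangle_{\mathsf c}(\gamma;\langle B\rangle\psi)&:=\exists\,(G\wedge\Rea_A(\top_C;\psi)).
\end{align*}
For next-time goals these are the three operators of \CSR. For arbitrary goals they are its long-term versions.

Now give each agent $i$ a goal $\gamma_i$. One level of mutual reasoning is the map $\Phi$ on tuples of strategy sets given by
\[
\Phi(\bar x)_i=\Pro_i\big((x_j)_{j\ne i};\gamma_i\big).
\]
Starting from the tuple of all strategies, the even iterates of $\Phi$ decrease and the odd ones increase. Continued transfinitely, they converge to the greatest and the least fixpoint of $\Phi^2$. By Beki\'c's rule, the components of both limits are defined by terms.

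\begin{example}\rm
In the caf\'e, let $n$ and $m$, in $\mathbb N\cup\{\infty\}$, be the times at which Alice and Bob plan to leave. Alice's goal $\gamma_a$ holds iff $n\le m$, and Bob's goal $\gamma_b$ holds iff $n<m$. These are a safety goal and a reachability goal in a four-state model. Consider
\[
T=\mu x.\Pro_a(\Pro_b(x;\gamma_b);\gamma_a).
\]
The $k$-th approximation of $T$ is $\{n<k\}$, and Bob succeeds against it with any $m\ge k$. At stage $\omega$ it contains all finite $n$, and Bob still succeeds with $m=\infty$. At stage $\omega+1$ it contains $n=\infty$ as well. So $\exists\,\Pro_b(T;\gamma_b)$ is false, although it is true for every finite approximation of $T$. A similar need for transfinite iteration is known for rationalizability \cite{Lip}.
\end{example}

\section{Regularity of proactive recursion}\label{sec:reg}

Fix a finite model and an initial state. We use monadic second-order logic (MSO) on $H$, with set variables only. Its atoms are $P\subseteq Q$ and, for each profile $m$, `$hm\in Q$ for some $h\in P$'. A play is represented by its set of prefixes, and a strategy by a tuple of subsets of $H$. A set of strategies is \textbf{regular} if it is MSO-definable. By Rabin's theorems \cite{Rab,GTW}, the MSO theory of $H$ is decidable, and every non-empty regular set of strategies contains a finite-memory strategy, which can be computed.

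Let MSO$^+$ add atoms $Z(P)$, saying that $P$ represents a play in $Z$. The symbols $Z$ stand for arbitrary sets of plays and are never quantified. For a tuple $\bar Z$ and a play $\pi$, let $\bar Z(\pi)$ be the vector of membership bits.

\subsection{Induction on sets of plays}

The first lemma is an instance of the composition method of Shelah \cite{She}.

\begin{lemma}\label{lem:comp}
From an MSO$^+$ formula $\theta(\pi,\bar P,\bar Z)$ one can compute MSO formulae $\kappa_{\bar b}(\pi,\bar L)$, one for each bit vector $\bar b$, with the following property. For all values of $\bar P,\bar Z$ there are sets $\bar L$ of histories such that
\[
\theta(\pi,\bar P,\bar Z')\iff\kappa_{\bar Z'(\pi)}(\pi,\bar L)
\]
for every play $\pi$ and every $\bar Z'$ that agrees with $\bar Z$ on all plays other than $\pi$.
\end{lemma}

\begin{proof}
For $hm\in H$, the \emph{piece} $(h,m)$ is the subtree rooted at $h$ with the subtree rooted at $hm$ removed. A play $\pi=m_0m_1\dots$ partitions $H$ into the pieces $(m_0\dots m_{n-1},m_n)$, $n\in\mathbb N$.

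A \emph{piece formula} is an MSO$^+$ formula evaluated in a piece, with the set variables restricted to that piece. It may also test the omitted profile $m$. In it, $Z(Q)$ means that $Q$ is an infinite path from the root of the piece and that the corresponding play is in $Z$.

By induction on an arbitrary formula $\theta$, we construct piece formulae $\chi_1,\dots,\chi_r$ and MSO formulae $k_{\bar b}$ over $(\mathbb N,<)$ such that, for every $\pi$ and every assignment,
\[
\theta\iff k_{\bar Z(\pi)}(I_1,\dots,I_r),\quad\text{where } I_l=\{n\mid\text{the $n$-th piece satisfies }\chi_l\}.
\]
An inclusion holds iff it holds in all pieces. A successor atom is witnessed within a piece, or by the roots of two consecutive pieces. The atom $Z(Q)$ holds in exactly two cases:
\begin{itemize}
\item $Q$ meets every piece exactly in its root, and $\pi\in Z$;
\item some piece satisfies $Z(Q)$, and $Q$ meets the earlier pieces exactly in their roots and misses the later ones.
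\end{itemize}
The Boolean cases are immediate. For $\exists Q\,\theta$, pass to Boolean combinations so that the $\chi_l$ are mutually exclusive and exhaustive. Take the formulae $\exists Q\,\chi_l$ as the new piece formulae, with index sets $J_l$. The set $Q$ can be chosen independently in each piece. Hence $\exists Q\,\theta$ holds iff some partition $(I_l)$ of $\mathbb N$ with $I_l\subseteq J_l$ satisfies $k_{\bar Z(\pi)}$.

Apply this to the given formula. The set representing $\pi$ meets each piece along $\pi$ in its root. Let $L_l$ consist of those $hm$ for which $(h,m)$ satisfies $\chi_l$ under $\bar P,\bar Z$, with the variable $\pi$ interpreted as the root. These sets do not depend on a play. Changing $\bar Z$ at $\pi$ does not affect the pieces along $\pi$. So we can let $\kappa_{\bar b}$ say that $k_{\bar b}$ holds of the labelling $\bar L$ read along $\pi$.
\end{proof}

\begin{theorem}[Induction on plays]\label{thm:ind}
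Let $\theta(\pi,Z,\bar P,\bar Z)$ be an MSO$^+$ formula and put $\Theta(Z)=\{\pi\mid\theta\}$. One can compute MSO$^+$ formulae in $\pi,\bar P,\bar Z$ that define $\mu\Theta$ and $\nu\Theta$ for all values of $\bar P,\bar Z$ for which $\Theta$ is monotone.
\end{theorem}

\begin{proof}
By duality it suffices to treat $Z^*=\mu\Theta$. For every play $\pi$,
\begin{equation}\label{eq:self}
\pi\in Z^*\iff\pi\in\Theta(Z^*\setminus\{\pi\}).
\end{equation}
Indeed, monotonicity gives $\Theta(Z^*\setminus\{\pi\})\subseteq Z^*$, which proves the implication from right to left. If the right side fails, then $\Theta(Z^*\setminus\{\pi\})\subseteq Z^*\setminus\{\pi\}$. As $Z^*$ is the least prefixpoint, $\pi\notin Z^*$.

Take the formulae of Lemma~\ref{lem:comp} for $\theta$, with the bit for $Z$ written first, and put
\[
Z_{\bar L}=\{\pi\mid\kappa_{0,\bar Z(\pi)}(\pi,\bar L)\}.
\]
Apply the lemma to the values $\bar P,Z^*,\bar Z$. For the resulting $\bar L$, the right side of \eqref{eq:self} is equivalent to $\pi\in Z_{\bar L}$. Thus $Z^*$ is itself one of the sets $Z_{\bar L}$, and therefore
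\[
\pi\in Z^*\iff\forall\bar L\,\big(\Theta(Z_{\bar L})\subseteq Z_{\bar L}\ \to\ \pi\in Z_{\bar L}\big).
\]
Substituting the definition of $Z_{\bar L}$ for $Z$ in $\theta$ makes this an MSO$^+$ formula.
\end{proof}

\subsection{Recursion on sets of strategies}

A term or formula is \textbf{anchored} if every path in its syntax tree from a binder to an occurrence of the bound variable passes through $\Pro$. The path may also pass through any number of operators $\Rea$.

\begin{theorem}[Regularity]\label{thm:reg}
In a finite model, every closed anchored term denotes a regular set of strategies, and an MSO definition of it can be computed. Hence model checking of anchored formulae is decidable, and every true anchored formula $\exists T$ has a finite-memory witness.
\end{theorem}

\begin{proof}
By induction on the nesting of $\exists$, assume that the formulae inside goals have been evaluated at all states. Then goals are MSO-definable sets of plays.

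Consider monotone maps whose arguments and values are tuples of sets of strategies and sets of plays. Call such a map \emph{effective} if from MSO$^+$ definitions of its arguments, with any parameters, one can compute an MSO$^+$ definition of its value with the same parameters. Effective maps are closed under composition. By Theorem~\ref{thm:ind} and Beki\'c's rule, they are also closed under fixpoints over tuples of sets of \emph{plays}.

Push the negations in the term inwards. The result is built from variables, $\wedge$, $\vee$, $\mu$, $\nu$ and the effective operations
\[
\Pro_A(\neg U_1,\dots,\neg U_k;\psi),\quad\neg\Pro_A(U_1,\dots,U_k;\psi),\quad
\Rea_A(U;\psi),\quad\neg\Rea_A(\neg U;\psi).
\]
Call the first two \emph{anchors}. Each anchor factors as $D\circ K$, where $D$ and $K$ are effective and the value of $K$ is a tuple of sets of plays. That tuple is $(\Out(U_j^c)^c)_j$ for the first anchor and $(\Out(U_j))_j$ for the second.

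We prove two statements by induction on subterms $T$, viewed as maps.
\begin{enumerate}
\item[(a)] $T$ is effective.
\item[(b)] Split the variables into $\bar x$ and $\bar u$, so that all free occurrences of $\bar x$ in $T$ lie under anchors. Then $T(\bar x,\bar u)=D(K(\bar x,\bar u),\bar u)$ for effective maps $D,K$, where the value of $K$ is a tuple of sets of plays.
\end{enumerate}
Statement (a) is clear except for fixpoints. For (b), if $T$ is a variable, then it belongs to $\bar u$ and we take the empty tuple for $K$. If $T$ begins with an anchor, use its factorisation and (a) for its arguments. For the other connectives and operations, concatenate the maps $K$ of the arguments and apply the operation to their maps $D$.

Let $T=\eta y.T'$. All free occurrences of $y$ in $T'$ lie under anchors. So (b) gives $T'(y,\bar v)=D(K(y,\bar v),\bar v)$, where $\bar v$ lists the other variables. By the rolling rule,
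\[
T(\bar v)=D\big(\eta\bar Z.K(D(\bar Z,\bar v),\bar v),\ \bar v\big).
\]
This fixpoint is over sets of plays, which proves (a). For (b), apply the induction hypothesis to $T'$ and the variables $\bar x,y$. It gives maps $D',K'$ such that
\[
T(\bar x,\bar u)=T'(\bar x,T(\bar x,\bar u),\bar u)=D'\big(K'(\bar x,T(\bar x,\bar u),\bar u),\ \bar u\big).
\]
By (a), this has the required form.

For a closed term, (a) yields a definition without parameters, that is, an MSO formula. The remaining claims follow from Rabin's theorems.
\end{proof}

The proof uses only that $\Rea$ is effective. The theorem therefore remains true if any other monotone MSO-definable operations on sets of strategies are added to the language.

\section{Reactive recursion and the boundary of decidability}\label{sec:dich}

Let $E$ be a set of ordered pairs of disjoint coalitions. The fragment $\MC[E]$ allows $\Rea_A(T;\psi)$, for $T$ of sort $B$, only when $T$ is closed or $(A,B)\in E$. Call a pair $(A,B)$ \textbf{open} if $A$ and $B$ are non-empty and $A\cup B\ne\Agt$.

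\begin{theorem}[Dichotomy]\label{thm:dich}
Model checking of $\MC[E]$ is decidable iff the open pairs in $E$ form an acyclic directed graph. Otherwise it is undecidable on one fixed finite model, which depends only on $\Agt$.
\end{theorem}

With at most two agents there are no open pairs. With three or more, the pairs $(\{a\},\{b\})$ and $(\{b\},\{a\})$ already form a cycle.

\subsection{The acyclic case}

Let $T$ have sort $B$. If $(A,B)$ is not open, then $\Rea_A(T;\psi)$ is equivalent to
\[
\begin{array}{ll}
\neg\Pro_A(T;\neg\psi)&\text{if }A\cup B=\Agt,\\[2pt]
\Pro_A(;\psi)\wedge\neg\Pro_A(T;\bot)&\text{if }B=\emptyset,\\[2pt]
\neg\Pro_A(T\wedge\Pro_B(;\psi);\bot)&\text{if }A=\emptyset.
\end{array}
\]
In the first case, two strategies for $A$ and $B$ have exactly one common play. For the others, note that $\neg\Pro_A(U;\bot)$ contains the strategies that share a play with some member of $U$. When the sorts are disjoint, these are all strategies if $U$ is non-empty, and none otherwise.

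Make these replacements, and suppose that some path from a binder to its variable avoids $\Pro$. By guardedness it passes through $\Rea$ at least once. The arguments of these operators are not closed, so their pairs of sorts are open pairs in $E$. The path begins and ends in the same sort, which gives a cycle. Hence, in the acyclic case, the formula is anchored and Theorem~\ref{thm:reg} applies.

\subsection{Strategies as counters}

Let $\Agt=\{0,\dots,K-1\}$, where $K\ge3$. The model has a cycle of states $s_0,\dots,s_{K-1}$ and starts at $s_0$. At $s_i$, only agent $i$ has a choice: she continues around the cycle or \emph{exits}. After an exit, every agent announces an element of $\{0,1,2\}^2$. The game then enters a sink whose label records who exited and all the announcements. Every condition on these data, including whether an exit occurs, is expressed by a goal.

Time $t$ on the cycle has \emph{owner} $t\bmod K$ and belongs to \emph{round} $\lfloor t/K\rfloor$. Let $A$ be a non-empty coalition with at least two agents outside it. Its \emph{speaker} is its least member. A time is \emph{visible} to $A$ if its owner is outside $A$. A strategy for $A$ is \emph{patient} if it never exits. A patient strategy \textbf{codes} $(n_1,n_2)\in\mathbb N^2$ if, after an exit at any visible time in round $r$, the $l$-th coordinate of the speaker's announcement is
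\[
0\text{ if }r<n_l,\qquad 1\text{ if }r=n_l,\qquad 2\text{ if }r>n_l\qquad(l=1,2).
\]
Every pair has a code. A single play shows only one of these announcements, so the point of the next lemma is to compare announcements on different plays.

\begin{lemma}\label{lem:code}
There is a closed term $\Code_A$ without fixpoints that denotes the set of all strategies for $A$ that code a pair.
\end{lemma}

\begin{proof}
Patience is expressed by $\Pro_A(;\text{no member of $A$ exits})$. Fix a patient $\sigma$, and treat each coordinate separately. For visible $t$, let $v(t)$ be the speaker's value after an exit at $t$. Let $M(t)$ be the maximum of $v(t')$ over the visible $t'<t$ whose owner differs from that of $t$, with $\max\emptyset=0$. Consider the following rule:
\[
(M(t),v(t))\in
\begin{cases}
\{(0,0),(0,1),(1,2),(2,2)\}&\text{if $t$ is owned by the least agent outside $A$},\\
\{(0,0),(1,1),(2,2)\}&\text{otherwise}.
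\end{cases}
\]
Consecutive visible times have different owners, so the rule forces $v$ to be non-decreasing. For non-decreasing $v$, the number $M(t)$ is the value at the preceding visible time, or $0$ at the first one. Hence the rule holds at all visible times iff $v$ is constant on rounds and its sequence of values by rounds is $0^\omega$ or $0^n12^\omega$. The term $\neg\Pro_A(;\text{the speaker does not announce }1)$ excludes $0^\omega$.

It remains to express the violations of the rule. Given $c\notin A$ and values $u,w$, we need a term for
\begin{equation}\label{eq:probe}
\text{some time $t$ with owner $c$ has }M(t)=u\text{ and }v(t)=w.
\end{equation}
Let $\psi$ say that somebody exits, and that:
\begin{itemize}
\item if $c$ exits, then the speaker announces $w$;
\item if another agent exits, then the speaker and $c$ announce the same value, which is at most $u$.
\end{itemize}
Let $\chi$ say that an agent outside $A\cup\{c\}$ exits and $c$ announces $u$. Put $U=\top_c$ if $u=0$, and $U=\neg\Pro_c(;\neg\chi)$ otherwise. We claim that $\Rea_A(U;\psi)$ expresses \eqref{eq:probe}.

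If \eqref{eq:probe} holds, a witness is the strategy of $c$ that first exits at $t$ and copies $v$ after all earlier visible exits.

Conversely, let $\tau\in\|U\|$ be a witness. Since $\sigma$ is patient and $\psi$ demands an exit, $\tau$ exits at some first time $t$. The common plays of $\sigma$ and $\tau$ exit at $t$ or at an earlier visible time with owner other than $c$, and all these times occur. So $\psi$ gives $v(t)=w$ and $M(t)\le u$. If $u>0$, then $\tau\in\|U\|$ means that $c$ announces $u$ after one of these earlier exits. By $\psi$, the speaker does too. Thus $M(t)=u$.

For $\Code_A$, conjoin patience, the exclusion of $0^\omega$, and the negations of the terms for all violations, in both coordinates.
\end{proof}

\subsection{The cyclic case}

Let $(A,B)$ be open. Each of $A$ and $B$ has at least two agents outside it, so Lemma~\ref{lem:code} applies to both. Let $\sigma$ and $\tau$ be codes for $A$ and $B$. Their common plays exit only at times visible to both, and such an exit is possible in every round.

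Fix a coordinate. Let $n,n'$ be the numbers coded by $\sigma,\tau$, and let $v,v'$ be the announcements of the two speakers. Each relation on the left below holds iff the condition on its right holds on all common plays with an exit.
\[
\begin{array}{l@{\qquad}l}
n'=n& v=v'\\
n'=n+1& v=2\leftrightarrow v'\ge1\\
n=n'+1& v\ge1\leftrightarrow v'=2\\
n=0& v\ge1
\end{array}
\]
So for each increment, decrement or zero test $\iota$ on two counters there is a goal $\psi_\iota$ such that $\Out(\sigma)\cap\Out(\tau)\subseteq\psi_\iota$ iff $\iota$ takes the pair coded by $\sigma$ to the pair coded by $\tau$. Likewise, there is a goal $\psi_=$ for equality of the pairs.

Let $A_0,A_1,\dots,A_k=A_0$ be a cycle of open pairs in $E$. For a variable $x$ of sort $A_0$, define
\begin{align*}
U_k&=\Code_{A_0}\wedge x,\\
U_j&=\Code_{A_j}\wedge\Rea_{A_j}(U_{j+1};\psi_=)\qquad(0<j<k),\\
\Step_\iota(x)&=\Code_{A_0}\wedge\Rea_{A_0}(U_1;\psi_\iota),
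\end{align*}
where each goal is the one for the respective pair of coalitions. The term $\Step_\iota(x)$ denotes the codes of those pairs that $\iota$ takes to a pair with a code in $x$.

Take a two-counter machine with transitions $(q,\iota,q')$. Consider the equations $x_q=\Code_{A_0}$ for the halting state, and
\[
x_q=\bigvee_{(q,\iota,q')}\Step_\iota(x_{q'})
\]
for the other states. In their least solution, $x_q$ consists of the codes of the pairs $\bar n$ such that the machine halts from $(q,\bar n)$. Beki\'c's rule gives a term $T$ of $\MC[E]$ for the component of the initial state. The formula
\[
\exists\,\big(T\wedge\Pro_{A_0}(;\text{the speaker announces no }0)\big)
\]
holds at $s_0$ iff the machine halts from empty counters. This is undecidable \cite{Min}, which completes the proof of Theorem~\ref{thm:dich}. \qed

\section{The complexity of proactive recursion}\label{sec:comp}

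The proof of Theorem~\ref{thm:reg} gives no elementary bound. We now obtain an optimal bound for a fragment that contains everything defined in Section~\ref{sec:def}.

A term is \textbf{proactive} if it is built from variables by $\wedge$, $\Pro$, $\mu$ and $\nu$. In the fragment $\MC_\alpha$, every subformula beginning with $\exists$ has one of the forms
\begin{equation}\label{eq:forms}
\exists T,\qquad\exists\,(T\wedge\Rea_A(\top_B;\psi)),\qquad\exists\,(T\wedge\neg\Rea_A(\top_B;\psi)),
\end{equation}
where $T$ is proactive. The nesting and alternation of fixpoints are unrestricted.

\begin{theorem}\label{thm:comp}
For $|\Agt|\ge2$, model checking of $\MC_\alpha$ is 2EXPTIME-complete. For each fixed formula it takes time polynomial in $|\M|$.
\end{theorem}

The lower bound is inherited from \ATLs\ \cite{AHK}. For the upper bound, we move the fixpoints first to sets of plays and then to sets of histories, where they can be evaluated by a pushdown game. Let $n$ be the length of the formula. Working from the inside out, it suffices to evaluate one formula \eqref{eq:forms}, with LTL goals, at one state.

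\subsection{From strategies to plays}

Let $R_A(W)=\Out(\Win_A(W))$. Let $N_A(W)$ be the set of histories $h$ from which $A$ can force $W$. That is, for some strategy of $A$, every play that extends $h$ and follows the strategy from $h$ onwards is in $W$.

Histories $hm$ and $hm'$ are \textbf{$A$-siblings} if $m$ and $m'$ agree on $A$. The empty history is its own only $A$-sibling. Let $S_A(W)$ be the set of histories all of whose $A$-siblings are in $N_A(W)$. For $Y\subseteq H$, let $\All(Y)$ and $\Some(Y)$ be the sets of plays with all, respectively some, of their prefixes in $Y$.

The next lemma adapts the description of the realizable part in \cite{AL}. An \textbf{$A$-tree} is a non-empty, prefix-closed set of histories without leaves in which any two children of a node are $A$-siblings.

\begin{lemma}\label{lem:glue}
For every set $W$ of plays, $R_A(W)=W\cap\All(S_A(W))$. If all plays of an $A$-tree lie in this set, then they all follow a single strategy in $\Win_A(W)$.
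\end{lemma}

\begin{proof}
If a play follows $\sigma\in\Win_A(W)$, then so does every $A$-sibling of each of its prefixes. This proves $\subseteq$.

Now take an $A$-tree whose plays lie in $W\cap\All(S_A(W))$. Inside the tree, let $A$ act as the tree prescribes. A play can then leave the tree only at an $A$-sibling of one of its nodes. That sibling is in $N_A(W)$, and from it $A$ switches to a strategy forcing $W$. The resulting strategy is in $\Win_A(W)$. The case of a tree with one play proves $\supseteq$.
\end{proof}

Translate proactive terms into \textbf{play expressions}, which denote sets of plays. With $B_j$ the sort of $T_j$, put
\begin{gather*}
x^\circ=Z_x,\qquad(T\wedge T')^\circ=T^\circ\cap T'^\circ,\qquad(\eta x.T)^\circ=\eta Z_x.T^\circ,\\
\Pro_A(T_1,\dots,T_k;\psi)^\circ=\psi\cup\bigcup_jR_{B_j}(T_j^\circ)^c.
\end{gather*}

\begin{lemma}\label{lem:plays}
Let $T$ be proactive. If each free variable $x$ has the value $\Win(Z_x)$, then $\|T\|=\Win(T^\circ)$, where $\Win$ is taken in the appropriate sorts.
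\end{lemma}

\begin{proof}
We use induction on $T$. Only the case $\eta x.T'$ needs an argument. Let $F$ and $G$ be the maps defined by $T'$ and $T'^\circ$ in $x$ and $Z_x$. By the induction hypothesis, $F\circ\Win=\Win\circ G$. Guardedness has two further consequences.

First, every value of $F$ has the form $\Win(W)$. More generally, a proactive term has a value of this form whenever its unguarded free variables do. This is clear for variables, $\wedge$ and $\Pro$. A fixpoint is a value of its body, in which its own variable is guarded.

Second, $G(Z)$ depends only on $\Win(Z)$. For a subterm beginning with $\Pro$ this holds because $R_{B_j}(T_j^\circ)=\Out(\|T_j\|)$, by the induction hypothesis. It is trivial for variables other than $x$, and it is preserved by intersections and fixpoints.

Clearly $\Win$ maps fixpoints of $G$ to fixpoints of $F$. Conversely, a fixpoint of $F$ has the form $\Win(Z)$. Then $\Win(G(Z))=\Win(Z)$, so $G(G(Z))=G(Z)$. Thus $\Win$ maps the fixpoints of $G$ \emph{onto} those of $F$. Being monotone, it preserves the least and the greatest.
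\end{proof}

\begin{lemma}\label{lem:forms}
Let $\|T\|=\Win_A(W)$. The three formulae \eqref{eq:forms} hold, respectively, iff:
\begin{enumerate}
\item $A$ can force $W$;
\item $A\cup B$ can force $R_A(W)\cap\psi$;
\item the protagonist can force $R_A(W)\cap\psi^c$ when, in each move, he chooses the action of $A$, then his opponent chooses that of $B$, and then he chooses the remaining actions.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate, as is the forward direction of the second. For its converse, the histories following a winning strategy of $A\cup B$ form an $A$-tree. Lemma~\ref{lem:glue} gives $\sigma\in\Win_A(W)$ that agrees with this strategy on the tree. The $B$-part of the strategy is then a reply to $\sigma$ that secures $\psi$.

For the third claim, suppose that no reply to $\sigma\in\Win_A(W)$ secures $\psi$. With the actions of $A$ fixed by $\sigma$, the game is turn-based and its objective is Borel, so it is determined. Hence the protagonist can force $\psi^c$ while following $\sigma$, and all these plays lie in $R_A(W)$.

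Conversely, the histories following a winning strategy of the protagonist form an $A$-tree. By Lemma~\ref{lem:glue}, all its plays follow one $\sigma\in\Win_A(W)$. Every strategy of $B$ is followed by one of these plays, and that play violates $\psi$.
\end{proof}

It remains to solve games whose objective is a closed play expression of size $O(n)$.

\subsection{From plays to histories}

Push complements down to the goals, using the dual operation $\tilde R_A(W)=R_A(W^c)^c$. By Lemma~\ref{lem:glue}, $\tilde R_A(W)=W\cup\Some(\tilde S_A(W))$, where $\tilde S_A(W)=S_A(W^c)^c$.

A \textbf{combination} is a positive Boolean combination of goals, play variables, and sets $\All(Y)$ and $\Some(Y)$, where $Y$ is a variable for a set of histories. For each play expression $e(\bar Z)$ we construct a combination $f_e$ and a monotone map $s_e$ such that
\begin{equation}\label{eq:split}
e(\bar Z)=f_e(\bar Z,s_e(\bar Z)).
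\end{equation}
The value of $s_e$ is a tuple of sets of histories, one for each occurrence of $R$ or $\tilde R$ in $e$.
\begin{itemize}
\item For a goal or a variable, let $f_e=e$. For $\cap$ and $\cup$, apply the operation to the two combinations and concatenate the two tuples.
\item For $e=R_A(e')$, let $f_e(\bar Z,\bar Y,Y)=f_{e'}(\bar Z,\bar Y)\cap\All(Y)$. Let $s_e(\bar Z)$ be the unique, hence least, solution of
\[
\bar Y=s_{e'}(\bar Z),\qquad Y=S_A(f_{e'}(\bar Z,\bar Y)).
\]
Then \eqref{eq:split} follows from Lemma~\ref{lem:glue}. The case of $\tilde R_A$ is dual.
\item For $e=\eta Z.e'$, obtain $f_e$ from $f_{e'}$ by replacing $Z$ with $\bot$ if $\eta=\mu$, and with $\top$ if $\eta=\nu$. Let
\[
s_e(\bar Z)=\eta\bar Y.\,s_{e'}(f_e(\bar Z,\bar Y),\bar Z).
\]
\end{itemize}
To verify the last clause, omit $\bar Z$. A combination acts on $Z$ separately at each play, so $\eta Z.f_{e'}(Z,\bar Y)=f_e(\bar Y)$. The diagonal and rolling rules give
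\[
\eta Z.f_{e'}(Z,s_{e'}(Z))=\eta Z.f_e(s_{e'}(Z))=f_e\big(\eta\bar Y.s_{e'}(f_e(\bar Y))\big).
\]

Each clause uses the map $s_{e'}$ of a subexpression once and introduces $O(n)$ variables. So, for closed $e$, the tuple $s_e$ is given by nested simultaneous fixpoints with $O(n^2)$ variables, all ranging over sets of histories. There are $O(n)$ applications of $S_A$ or $\tilde S_A$, each to a combination without play variables. We store the combinations as truth tables, of size $2^{O(n^2)}$.

\subsection{From histories to a pushdown game}

An LTL goal of length $\ell$ has a deterministic parity automaton with $2^{2^{O(\ell)}}$ states and $2^{O(\ell)}$ priorities \cite{Pit}. Run the automata of all goals in parallel, and regard the tuple of their priorities as a colour. There are $c=2^{O(n)}$ colours, and every Boolean combination of goals is a Muller condition on them.

Add the latest appearance record of the colours. It has $O(c\cdot c!)$ states, and on it every Muller condition is a parity condition with $O(c)$ priorities \cite{GTW}. The product $\M'$ of $\M$ with these automata has size $|\M|\cdot2^{2^{O(n)}}$ and the same tree $H$.

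A \textbf{modal expression} defines a subset of $H$. It is built from variables and tests on the current state of $\M'$ by $\cap$, $\cup$, simultaneous fixpoints, and the following modalities and their duals:
\begin{itemize}
\item the parent, if there is one, is in $Y$;
\item all $A$-siblings are in $Y$;
\item the protagonist can force the next history into $Y$, either by choosing the action of a coalition or by moving as in Lemma~\ref{lem:forms}(3).
\end{itemize}

\begin{lemma}\label{lem:modal}
Let $f(\bar Y)$ be a combination with $O(n^2)$ history variables and no play variables. For either kind of move, the set of histories from which the protagonist can force $f(\bar Y)$ is defined by a modal expression in $\bar Y$ of size $2^{\mathrm{poly}(n)}$.
\end{lemma}

\begin{proof}
Each atom $\All(Y)$ or $\Some(Y)$ has a current truth value at a history $h$, obtained by looking only at the prefixes of $h$. Let $\beta(h)$ be the vector of these values. Along any play it is eventually constant, and its limit gives the values of the atoms on that play.

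Consider a parity game on positions $(h,b)$, where $b$ is a bit vector. The protagonist announces some $b'\le\beta(h)$, a move $m$ is made, and the game continues at $(hm,b')$. If $b'\ne b$, this step has the highest priority, which is odd. Otherwise it has the priority of the current state in the parity condition for $f$, with its atoms $\All$ and $\Some$ replaced by the bits of $b$.

If the protagonist can force $f(\bar Y)$ from $h$, he wins from $(h,b)$ by doing so and always announcing the true vector. Conversely, in any play that he wins, his announcements stabilise at a vector below or equal to the limit of $\beta$, and $f$ holds with that vector. Since $f$ is positive, the play lies in $f(\bar Y)$. So he wins from $(h,b)$ iff he can force $f(\bar Y)$ from $h$.

Each bit of $\beta$ is defined, positively in $\bar Y$, by one fixpoint using the parent modality or its dual. Now apply the standard fixpoint formula for the winning region of a parity game \cite{AN,GTW}, with one variable for each priority and each $b$. Its size is $2^{\mathrm{poly}(n)}$.
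\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:comp}]
By Lemma~\ref{lem:modal} and the sibling modality, each $S_A(f(\bar Y))$ is a modal expression of size $2^{\mathrm{poly}(n)}$. By duality, so is each $\tilde S_A(f(\bar Y))$. Substitute these in $s_e$, and apply Lemma~\ref{lem:modal} once more, to $f_e$. By Lemmas~\ref{lem:plays} and~\ref{lem:forms}, the problem becomes whether the empty history satisfies a closed modal expression of size $\ell=2^{\mathrm{poly}(n)}$.

The evaluation game of this expression \cite{AN,GTW} is a pushdown parity game. Its stack holds the history as a sequence of transitions of $\M'$, and its control state is the current subexpression. The three kinds of modality pop, rewrite and push the top symbol, respectively. Partial choices of actions are kept on top of the stack. So the game has $O(\ell)$ control states and priorities, and its description has size polynomial in $\ell$ and $|\M'|$.

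By \cite{Wal}, a pushdown parity game of size $k$, with $q$ control states and $d$ priorities, reduces to a finite parity game with $k^{O(1)}2^{O(qd)}$ positions and $O(d)$ priorities. It is therefore solvable in time $(k\,2^{qd})^{O(d)}$. The total time is $(2|\M|)^{2^{\mathrm{poly}(n)}}$, which gives both bounds.
\end{proof}

\section{Non-axiomatisability of \MC}\label{sec:val}

In this section models may have infinitely many actions, as in \cite{GJ}. The argument is in the spirit of the undecidability proofs for two-variable logics with recursion in \cite{GOR}.

\begin{theorem}\label{thm:val}
For $|\Agt|\ge2$, validity in \MC\ over all game models is $\Pi^1_1$-hard. This holds already for formulae without $\Rea$ whose goals have the form $\mathsf X\chi$, with $\chi$ propositional. Hence \MC\ has no sound and complete recursive axiomatisation.
\end{theorem}

\begin{proof}
It is $\Sigma^1_1$-complete whether a finite set of tiles can tile $\mathbb N^2$ so that a given tile occurs infinitely often in the first row \cite{Har}. We reduce this problem to satisfiability.

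Split $\Agt$ into non-empty coalitions $A$ and $B$. Call their strategies \emph{points}, and call points of different sorts \emph{opposite}. Two opposite points determine a next state. The terms $\Box_\chi T=\Pro(\neg T;\mathsf X\neg\chi)$ are box modalities between opposite points whose next state satisfies $\chi$. Also, $\neg\exists\neg T$ says that all points of a sort lie in $T$. Require that every point has a \emph{label}, displayed by propositions in all its next states. The label consists of a tile and two bits, called its $1$-parity and its $2$-parity.

For $i\in\{1,2\}$ and $p\in\{0,1\}$, take propositions $e=e_{ip}$ and $d=d_{ip}$. If the next state of two opposite points satisfies $e$, draw arcs between them in both directions. Otherwise draw one \emph{strict} arc, whose direction is given by $d$. Let $s$ say that a strict arc leaves the current point. Require that all points of sort $A$ lie in
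\[
\mu x.\nu y.\,(\Box_e\Box_e\,y\ \wedge\ \Box_s\Box_{e\vee s}\,x\ \wedge\ \Box_{e\vee s}\Box_s\,x).
\]
This says that no path has infinitely many strict arcs. Let $\sim_{ip}$ be the equivalence relation generated by the pairs satisfying $e_{ip}$. No cycle contains a strict arc, so opposite points are related by $\sim_{ip}$ iff they satisfy $e_{ip}$.

For any points $u,v$, define:
\begin{itemize}
\item $u\approx_iv$ if they have the same $i$-parity, $u\sim_{i0}v$ and $u\sim_{i1}v$;
\item $u\prec_iv$ if, for some $p$, their $i$-parities are $p$ and $1-p$ respectively, and $u\sim_{ip}v$.
\end{itemize}
Call $v$ a \emph{twin} of $u$ if $u\approx_1v$ and $u\approx_2v$. Call it a \emph{right neighbour} if $u\prec_1v$ and $u\approx_2v$, and an \emph{upper neighbour} if $u\approx_1v$ and $u\prec_2v$. For opposite points these are propositional conditions on the next state. So we can also require the following, using a $\nu\mu$-term for the last item.
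\begin{enumerate}
\item Every point has a twin, a right neighbour and an upper neighbour among the opposite points.
\item Opposite points with the same $i$-parity that are related by one of $\sim_{i0},\sim_{i1}$ are related by both.
\item Opposite twins have equal tiles, and opposite neighbours have matching tiles.
\item There is an infinite sequence of points, each an opposite right neighbour of the previous one, in which the given tile occurs infinitely often.
\end{enumerate}
Suppose that all requirements hold. Passing to twins extends (2) and (3) to all pairs of points. By (2), if $u\approx_iu'$, $u\prec_iv$ and $u'\prec_iv'$, then $v\approx_iv'$. Hence right and upper neighbours define two commuting functions on the classes of twins. Iterating them from the first point in (4) gives the required tiling.

Conversely, given a tiling, let each of $A$ and $B$ choose an element $u\in\mathbb N^2$, labelled by its tile and the parities of its coordinates. Make $e_{ip}$ true when the two choices have the same value of $\lfloor(u_i+p)/2\rfloor$. Otherwise direct the strict arc towards the smaller value. Then all requirements hold.
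\end{proof}

\section{Concluding remarks}\label{sec:con}

Under recursion, the distinction between proactive and reactive ability becomes a boundary of decidability. Proactive mutual reasoning may be transfinite, yet its result on a finite model is regular and computable. Reactive mutual reasoning simulates counter machines once a third agent is present. The following questions remain open.
\begin{enumerate}
\item Theorem~\ref{thm:comp} excludes negation inside proactive terms. What is the exact complexity of model checking for formulae without $\Rea$ when such negation is allowed?
\item The proof of Theorem~\ref{thm:val} uses that negation. Is validity in $\MC_\alpha$ decidable, or at least axiomatisable?
\item Our upper bounds use that strategies observe past actions. What remains of them under imperfect information?
\item We have treated monotone recursion, which includes the two limits of iterating an antitone map. Is it decidable whether an arbitrary, non-monotone system of proactive equations has a solution?
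\end{enumerate}

\end{document}
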